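\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{Iteration versus reformulation for quasi-variational inequalities:
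a logarithmic gap for symmetric linear data and a nonlinear obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two approaches to the inclusion $0\in A(y)+B(y-\Phi(y))$ in a Hilbert
space, where $A$ is strongly monotone and Lipschitz, $B$ is maximally monotone
and $\Phi$ is a contraction. One substitutes $z=y-\Phi(y)$. The other iterates
the solution map $T$ of the problem with frozen $\Phi$. Wachsmuth expected their
ranges of applicability to agree up to boundary cases. We show that they do not.
Suppose that the substitution gives a strongly monotone problem.
For linear symmetric $A$ with condition number at most $\gamma$ and linear
$\Phi$ of norm at most $\ell$, the worst growth factor of the iteration is
asymptotic to $\kappa(\ell)\log\gamma$, with an explicit $\kappa(\ell)>0$.
If $A$ or $\Phi$ is affine, a fixed scheme of averages of values of $T$ restores
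linear convergence. For nonlinear data in infinite dimensions, no repair is
possible in general. We construct a quasi-variational inequality with a
potential operator $A$ of large condition number and an arbitrarily small
Lipschitz constant of $\Phi$, for which $T$ preserves an infinite-dimensional
subspace orthogonal to the nonzero solution. Consequently, no deterministic
method which uses only finitely many values of $T$ can guarantee any improvement
on its starting point.
\end{abstract}

\noindent\textbf{Keywords}\quad quasi-variational inequality, moving set,
fixed-point iteration, numerical radius, Lipschitz retraction, lower bound

\smallskip
\noindent\textbf{MSC (2020)}\quad 47J20, 47J25, 49J40, 47A12

\section{Introduction}

We study the quasi-generalized equation
\begin{equation}\label{eq:p}
  0\in A(y)+B(y-\Phi(y))
\end{equation}
in a real Hilbert space $Y$. The operator $A\colon Y\to Y^\star$ is strongly
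monotone and Lipschitz with condition number $\gamma_A$, the operator
$B\colon Y\rightrightarrows Y^\star$ is maximally monotone, and
$\Phi\colon Y\to Y$ has a Lipschitz constant $L_\Phi<1$. If $B=N_K$ is the normal
cone map of a closed convex set $K$, then \eqref{eq:p} is a quasi-variational
inequality (QVI) with the moving set $K+\Phi(y)$.

There are two standard ways to reduce \eqref{eq:p} to monotone problems. The
\emph{reformulation} passes to the variable $z=y-\Phi(y)$ and to the equation
\begin{equation}\label{eq:reform}
  0\in\tilde A(z)+B(z),\qquad \tilde A:=A\circ(\id-\Phi)^{-1}.
\end{equation}
It applies whenever $\tilde A$ is strongly monotone. The \emph{iteration} is
$y_{n+1}=T(y_n)$, where $z=T(y)$ solves
\begin{equation}\label{eq:T}
  0\in A(z)+B(z-\Phi(y)).
\end{equation}
It needs nothing but a solver for \eqref{eq:T}. We ask how much of the range of
the reformulation can be reached with such a solver.

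We first recall what is known. For QVIs, Nesterov and Scrimali \cite{NS} proved
that $T$ is a contraction if $L_\Phi<1/\gamma_A$. The iteration was used to
obtain directional derivatives of solutions in \cite{AHR1,AHR2}, and the
reformulation was used for the same purpose in \cite{W20}. In \cite{W22},
Wachsmuth carried out both arguments for \eqref{eq:p} under the hypothesis
\begin{equation}\label{eq:small}
  L_\Phi<\frac1{\gamma_A},
  \qquad\text{or}\qquad
  L_\Phi<\frac{2\sqrt{\gamma_A}}{1+\gamma_A}
  \ \text{ and $A$ has a potential},
\end{equation}
and arrived at the same theorem twice. At the end of \cite[Section~4.2]{W22}, he
states the expectation that the two approaches have the same range of
applicability, apart from exceptional boundary cases.

The constants in \eqref{eq:small} are sharp by \cite[Section~3]{W20}. However,
the examples given there destroy unique solvability, so they defeat both
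approaches at once. Among more recent contributions, \cite{KL} reduces QVIs of
the special form $\Phi=-DA$ to strongly monotone variational inequalities without
requiring \eqref{eq:small}. In \cite{JSS}, QVIs are solved by a sequence of
modified variational inequalities, with a global linear rate for moving sets
under relations between the constants. Order and concavity replace smallness in
\cite{CW}. We know of no result which decides whether strong monotonicity of
$\tilde A$ allows one to solve \eqref{eq:p} by means of $T$.

Like \eqref{eq:small}, the conditions which we compare do not involve $B$. In
this sense, the range of the iteration is contained in that of the reformulation
(Proposition~\ref{prop:incl}). Our results concern the opposite inclusion. In the
following list, $\tilde A$ is strongly monotone.
\begin{enumerate}[label=(\roman*)]
\item For linear symmetric $A$ and linear $\Phi$, the iteration is governed by a
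numerical radius (Theorem~\ref{thm:radius}). It diverges for an open set of data
as soon as $L_\Phi$ may exceed the second bound in \eqref{eq:small}. Its worst
growth factor is logarithmic in $\gamma_A$, and Theorem~\ref{thm:gap} gives the
exact leading constant. This disproves the expectation from \cite{W22}.
\item If at least one of $A$ and $\Phi$ is affine, the expectation becomes true
once averaging is allowed. A fixed periodic scheme of convex combinations of
values of $T$ converges linearly for every $B$ (Theorem~\ref{thm:avg}).
\item Our main result, Theorem~\ref{thm:main}, shows that affinity cannot be
dropped in infinite dimensions. There is a QVI with a potential operator, a
linear subspace $K$ and arbitrarily small $L_\Phi$ (but large $\gamma_A$), for
which $T$ preserves a subspace orthogonal to the nonzero solution. Started at the
origin, damping, inertia and Anderson acceleration make no progress. After a
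rotation of the data, the same holds for any deterministic method using a given
finite number of values of $T$ (Corollary~\ref{cor:oracle}).
\end{enumerate}
Section~\ref{sec:not} contains the standing assumptions.
Section~\ref{sec:lin} treats (i), and Section~\ref{sec:nonlin} treats (ii) and
(iii). In Section~\ref{sec:appl}, we apply the main result to black-box methods
and to the computation of directional derivatives.

\section{Notation and standing assumptions}\label{sec:not}

We write $\dual{\cdot}{\cdot}$ for the duality pairing, $(\cdot,\cdot)$ for the
inner product of $Y$ and $\Lip$ for the best Lipschitz constant. The space $\R^m$
is identified with its dual.

\begin{assumption}[Standing assumptions]\label{asm:standing}
The operator $B$ is maximally monotone. There are $\mu_A,L_A>0$ and
$L_\Phi\in[0,1)$ such that $\Lip(A)\le L_A$, $\Lip(\Phi)\le L_\Phi$ and
\[
  \dual{A(y_2)-A(y_1)}{y_2-y_1}\ge\mu_A\norm{y_2-y_1}^2
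  \qquad\forall y_1,y_2\in Y.
\]
We set $\gamma_A:=L_A/\mu_A$.
\end{assumption}

These assumptions are global. Thus, our counterexamples also belong to the local
setting of \cite{W22}, whereas our positive results are stated for global data
only.

The sum of a strongly monotone Lipschitz operator and a maximally monotone
operator has exactly one zero, see \cite{BC}. Hence, $T$ is well defined. The
monotonicity of $B$ gives, with $z_i=T(y_i)$,
\begin{equation}\label{eq:basic}
  \dual{A(z_2)-A(z_1)}{z_2-z_1}\le\dual{A(z_2)-A(z_1)}{\Phi(y_2)-\Phi(y_1)}.
\end{equation}
In particular, $\Lip(T)\le\gamma_AL_\Phi\le\gamma_A$.

The range of the reformulation is described by the following condition: there is
$\omega\in[0,1)$ with
\begin{equation}\label{eq:R}\tag{R}
  \dual{A(y_2)-A(y_1)}{\Phi(y_2)-\Phi(y_1)}
  \le\omega\dual{A(y_2)-A(y_1)}{y_2-y_1}\qquad\forall y_1,y_2\in Y.
\end{equation}
Indeed, $\id-\Phi$ is a bi-Lipschitz bijection, and the pairing on the right is
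comparable to $\norm{y_2-y_1}^2$. Therefore, \eqref{eq:R} is equivalent to the
strong monotonicity of $\tilde A$. In this case, \eqref{eq:reform} shows that
\eqref{eq:p} has a unique solution, which we denote by $\bar y$.

Condition \eqref{eq:R} is necessary if the iteration is to converge at a uniform
linear rate for all constraints.

\begin{proposition}\label{prop:incl}
Let $M\ge1$ and $q\in(0,1)$. Suppose that, for all $u\in Y^\star$ and all closed
affine hyperplanes $K$, the map $T$ associated with $A-u$, $N_K$ and $\Phi$
satisfies $\Lip(T^n)\le Mq^n$ for all $n$. Then \eqref{eq:R} holds with
$\omega=1-(1-q)/(M\gamma_A)$.
\end{proposition}

\begin{proof}
For $y_1\ne y_2$, we set $a:=A(y_2)-A(y_1)$, $u:=A(y_1)$ and
$K:=y_1-\Phi(y_1)+\ker a$. Then $y_1$ is a fixed point of $T$, and it attracts
all orbits. Moreover, $T$ takes its values on the continuous curve
$z(t):=A^{-1}(u+ta)$, $t\in\R$, which satisfies $z(0)=y_1$ and $z(1)=y_2$. For
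$t>t'$, we have $(t-t')\dual{a}{z(t)-z(t')}\ge\mu_A\norm{z(t)-z(t')}^2$ and
$(t-t')\norm a\le L_A\norm{z(t)-z(t')}$. Thus,
\begin{equation}\label{eq:curve}
  \dual{a}{z(t)-z(t')}\ge\gamma_A^{-1}\norm a\norm{z(t)-z(t')}>0 .
\end{equation}
Consequently, the continuous function $D(t):=\dual{a}{z(t)-T(z(t))}$ has no zero
in $(0,\infty)$. If it were negative there, $T$ would increase every positive
curve parameter, and $T^n(y_2)$ could not converge to $y_1$. Hence, $D(1)>0$.
Summing the increments of the orbit of $y_2$ gives
$\norm{y_2-y_1}\le\frac M{1-q}\norm{y_2-T(y_2)}$. Now
$T(y_2)-\Phi(y_2)\in K$ and \eqref{eq:curve} yield
\[
  \dual{a}{y_2-y_1-\Phi(y_2)+\Phi(y_1)}=D(1)
  \ge\frac{\norm a}{\gamma_A}\norm{y_2-T(y_2)}
  \ge\frac{1-q}{M\gamma_A}\dual{a}{y_2-y_1}.\qedhere
\]
\end{proof}

\section{The iteration for symmetric linear data}\label{sec:lin}

In this section, $A$ is linear and symmetric and $\Phi$ is linear, except in
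Remark~\ref{rem:nonsym}. Constant terms can be absorbed into $B$. We use the
energy inner product $(y,v)_A:=\dual{Ay}{v}$ and its norm $\norm\cdot_A$.
Operators and inner products are extended to the complexification
$Y_\C=Y\times Y$. The numerical range and the numerical radius of $\Phi$ are
\[
  W:=\{(\Phi v,v)_A\mid v\in Y_\C,\ \norm v_A=1\},
  \qquad w:=\sup_{\tau\in W}\abs\tau .
\]
Condition \eqref{eq:R} says that the closure of $W$ lies in the half-plane
$\{\operatorname{Re}\tau<1\}$.

\subsection{The range of the iteration}

For the iteration, the half-plane has to be replaced by the unit disc. Part~(i)
of the next theorem is a nonlinear version of the bound
$\norm{\Phi^n}_A\le2w^n$, which follows from Berger's power inequality, see
\cite{Pearcy}. The proof uses the Fourier argument familiar from the circle
criterion of control theory.

\begin{theorem}\label{thm:radius}
Let $A$ be linear and symmetric and let $\Phi$ be linear.
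\begin{enumerate}[label=(\roman*)]
\item For every maximally monotone $B$, all $n\ge1$ and all $y_1,y_2\in Y$,
\[
  \norm{T^n(y_2)-T^n(y_1)}_A\le2w^n\norm{y_2-y_1}_A .
\]
\item Let $v\in Y_\C$ satisfy $\norm v_A=1$ and set $\tau:=(\Phi v,v)_A$. For the
QVI on the real Hilbert space $Y\times Y$ with $K:=\{y\mid(y,v)_A=0\}$, we have
$T^n(v)=\tau^nv$. If $v\in Y$, the same holds for the corresponding QVI on $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $w=0$, then $\Phi=0$ and $T$ is constant. Otherwise, we set
$\Psi:=\Phi/w$ and $e_k:=w^{-k}(T^k(y_2)-T^k(y_1))$. Then \eqref{eq:basic} reads
$\norm{e_{k+1}}_A^2\le(\Psi e_k,e_{k+1})_A$. Let
$p(t):=\sum_{k=0}^{n-1}\mathrm e^{\mathrm ikt}e_k+\frac12\mathrm e^{\mathrm int}e_n$.
Since $\abs{(\Psi p(t),p(t))_A}\le\norm{p(t)}_A^2$, Parseval's identity gives
\[
  \sum_{k=1}^{n-1}\norm{e_k}_A^2+\frac12\norm{e_n}_A^2
  \le\frac1{2\pi}\int_0^{2\pi}\mathrm e^{\mathrm it}(\Psi p(t),p(t))_A\dd t
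  \le\sum_{k=0}^{n-1}\norm{e_k}_A^2+\frac14\norm{e_n}_A^2 .
\]
Hence, $\norm{e_n}_A\le2\norm{e_0}_A$.

(ii) Here, \eqref{eq:T} means that $z-\Phi y\in K$ and that $z$ is orthogonal to
$K$ in the energy inner product. Thus, $T(y)=(\Phi y,v)_A\,v$.
\end{proof}

\subsection{The size of the gap}

For $\gamma\ge1$ and $\ell\in(0,1)$, let $\Gamma(\gamma,\ell)$ be the supremum of
the growth factor $\limsup_n\Lip(T^n)^{1/n}$. It is taken over all Hilbert
spaces, all $B$, and all linear symmetric $A$ and linear $\Phi$ which satisfy
$\gamma_A\le\gamma$, $L_\Phi\le\ell$ and \eqref{eq:R}. Passing from $Y$ to
$Y\times Y$ preserves these conditions. By Theorem~\ref{thm:radius},
$\Gamma(\gamma,\ell)$ is therefore the supremum of $w$ over the same data.

The Kantorovich inequality $\ell_*\norm v\norm{Av}\le\norm v_A^2$, where
$\ell_*:=2\sqrt\gamma/(1+\gamma)$, implies
\begin{equation}\label{eq:kant}
  w\le L_\Phi/\ell_* .
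\end{equation}
This is the contraction constant of \cite{W22}. For fixed $L_\Phi$, it grows like
$\sqrt\gamma$. Condition \eqref{eq:R} reduces this growth to a logarithm, but no
further.

\begin{theorem}\label{thm:gap}
Let $\gamma\ge1$ and $\ell\in(0,1)$. We set $c:=\sqrt{1-\ell^2}$ and
$\kappa:=c/\log\frac{1+c}{1-c}$.
\begin{enumerate}[label=(\roman*)]
\item We have $\Gamma(\gamma,\ell)>1$ if and only if $\ell>\ell_*$. In this case,
there is a QVI in $\R^2$ in the above class for which $T$ is linear and has an
eigenvalue less than $-1$. This property and \eqref{eq:R} persist under small
perturbations of the matrices $A$ and $\Phi$.
\item We have
\[
  \kappa\log\gamma-1\le\Gamma(\gamma,\ell)
  \le1+\bigl(\sqrt{1+\kappa\log\gamma}+\sqrt2\bigr)^2 .
\]
In particular, $\Gamma(\gamma,\ell)/\log\gamma\to\kappa$ as $\gamma\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\ell\le\ell_*$, then \eqref{eq:kant} gives $\Gamma(\gamma,\ell)\le1$.
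Otherwise, we fix $s\in(\ell_*,\ell]$ with $s(1/\ell_*-\ell_*)<1$. As in the
sharpness examples of \cite{W20}, we use an extremal vector of the Kantorovich
inequality, but we reverse the sign of $\Phi$. Let
\[
  A:=\diag(1,\gamma),\qquad v:=(\sqrt\gamma,1)^\top,\qquad
  \Phi y:=-s\,\frac{(y,v)}{\norm v\norm{Av}}\,Av .
\]
Then $\norm\Phi=s$ and $\norm v_A^2=\ell_*\norm v\norm{Av}$. Hence,
$(\Phi v,v)_A=-(s/\ell_*)\norm v_A^2$, and $\Phi$ has the trace $-s\ell_*$.
Consider the symmetric part of $\Phi$ with respect to $(\cdot,\cdot)_A$. By
\eqref{eq:kant}, its smaller eigenvalue is $-s/\ell_*$. It has the same trace as
$\Phi$, so its larger eigenvalue is $s(1/\ell_*-\ell_*)<1$. This proves
\eqref{eq:R}. For the line $K$ from Theorem~\ref{thm:radius}(ii), the map $T$ has
the eigenvalues $0$ and $-s/\ell_*<-1$. For fixed $K$, the matrix $T$ depends
continuously on $A$ and $\Phi$. Since all inequalities are strict, they persist.

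(ii) We set $r:=\sqrt{(1-c)/(1+c)}$ and $\nu:=\log\gamma/\log(r^{-2})$, so that
$c\nu=\kappa\log\gamma$. We relate $M:=\id-\Phi$ to its Cayley transform $G$ by
\begin{equation}\label{eq:cayley}
  G=(M-c)(M+c)^{-1},\qquad
  M=c(\id+G)(\id-G)^{-1}=c\Bigl(\id+2\sum_{k\ge1}G^k\Bigr).
\end{equation}
Expanding the squares shows
\[
  (1-c)\norm{My+cy}^2-(1+c)\norm{My-cy}^2
  =2c\bigl(\ell^2\norm y^2-\norm{\Phi y}^2\bigr).
\]
Therefore, \eqref{eq:cayley} is a bijection between the operators $\Phi$ with
$\norm\Phi\le\ell$ and the operators $G$ with $\norm G\le r$.

\emph{Upper bound.} By \eqref{eq:R}, we have $(My,y)_A\ge0$ on $Y$. Hence,
$\norm{My-cy}_A\le\norm{My+cy}_A$, that is, $\norm G_A\le1$. Thus, the Hermitian
form $[y,y']:=(y,y')_A-(Gy,Gy')_A$ is positive semidefinite on $Y_\C$. We fix
$v\in Y_\C$ with $\norm v_A=1$ and define
\[
  t_j:=\norm{G^jv}_A^2\le\gamma r^{2j},\qquad
  \sigma_j:=[G^jv,G^jv]^{1/2}=(t_j-t_{j+1})^{1/2}.
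\]
The next step is the dilation argument used for nilpotent contractions in
\cite{HH}. By telescoping, $(G^kv,v)_A=\sum_{j\ge0}[G^{j+k}v,G^jv]$ for all
$k\ge0$. The Cauchy--Schwarz inequality and \eqref{eq:cayley} give
\[
  \abs{(Mv,v)_A}
  \le c\Bigl(\sum_{j\ge0}\sigma_j^2+2\sum_{k\ge1}\sum_{j\ge0}\sigma_{j+k}\sigma_j\Bigr)
  =c\Bigl(\sum_{j\ge0}\sigma_j\Bigr)^2 .
\]
Let $N:=\lceil\nu\rceil$. From $\sum_j\sigma_j^2=1$, we get
$\sum_{j<N}\sigma_j\le\sqrt N$. Further, $t_{N+k}\le r^{2k}$, and summation by
parts yields
\[
  \sum_{k\ge0}r^{-k}\sigma_{N+k}^2
  =t_N+(1-r)\sum_{k\ge1}r^{-k}t_{N+k}\le1+r .
\]
By the Cauchy--Schwarz inequality,
$(\sum_{k\ge0}\sigma_{N+k})^2\le\frac{1+r}{1-r}$. Finally,
$cN\le1+\kappa\log\gamma$ and $c\frac{1+r}{1-r}=\frac{(1+r)^2}{1+r^2}\le2$.
Together with $\Phi=\id-M$, this proves the upper bound.

\emph{Lower bound.} Let $m:=\lfloor\nu\rfloor+1$ and let $e_0,\dots,e_{m-1}$ be
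the standard basis of $Y=\R^m$. We set $Ae_j:=r^{-2j}e_j$ and $Ge_j:=re_{j+1}$,
where $e_m:=0$. Then $\gamma_A\le\gamma$ and $\norm G\le r$, so
\eqref{eq:cayley} defines an operator $\Phi$ with $\norm\Phi\le\ell$. The vectors
$r^je_j$ are orthonormal for $(\cdot,\cdot)_A$, and $G$ shifts them. For real
$y=\sum_j\alpha_jr^je_j$, we obtain
\[
  (\Phi y,y)_A=\norm y_A^2-c\Bigl(\sum_j\alpha_j\Bigr)^2 .
\]
Thus, $s\Phi$ satisfies \eqref{eq:R} for every $s\in(0,1)$. The choice
$\alpha_j=m^{-1/2}$ shows that its numerical range contains $s(1-cm)$. Letting
$s\to1$ gives $\Gamma(\gamma,\ell)\ge cm-1\ge\kappa\log\gamma-1$.
\end{proof}

\begin{remark}\label{rem:nonsym}
Without symmetry, \eqref{eq:R} does not improve the estimate
$\Lip(T)\le\gamma_AL_\Phi$ at all. In $\R^2$, take
$A=\bigl(\begin{smallmatrix}1&-t\\t&1\end{smallmatrix}\bigr)$ with
$t=\sqrt{\gamma^2-1}$ and $\Phi=-(\ell/\gamma)A$. Then $\gamma_A=\gamma$,
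$L_\Phi=\ell$, and \eqref{eq:R} holds with $\omega=0$. For $v\ne0$ and
$K=(Av)^\perp$, the linear map $T$ satisfies $T(v)=-\gamma\ell\,v$. Thus, the two
approaches also separate immediately above the first bound in \eqref{eq:small}.
\end{remark}

\section{Averaging and its limits}\label{sec:nonlin}

The divergence in the above examples is caused by a negative eigenvalue, which
damping would remove. One may therefore hope that \eqref{eq:R} always allows
\emph{some} combination of values of $T$ to converge. We show that this is true
if one of $A$ and $\Phi$ is affine, and false in general.

\subsection{One affine operator}

Affinity enters only through the following estimate.

\begin{lemma}\label{lem:apriori}
Let \eqref{eq:R} hold and let $A$ or $\Phi$ be affine. Then, for all
$\lambda\in[0,1]$ and $y_1,y_2\in Y$,
\[
  \norm{y_2-y_1}\le\frac{3\gamma_A}{1-\omega}
  \bigl\lVert y_2-y_1-\lambda\bigl(T(y_2)-T(y_1)\bigr)\bigr\rVert .
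\]
\end{lemma}

\begin{proof}
We abbreviate $d:=y_2-y_1$, $e:=T(y_2)-T(y_1)$ and $\zeta:=d-\lambda e$.

Let $A$ be affine with linear part $A_0$. We multiply \eqref{eq:basic} by
$\lambda^2$ and use \eqref{eq:R} to find
\[
  \dual{A_0(d-\zeta)}{d-\zeta}
  \le\lambda\dual{A_0(d-\zeta)}{\Phi(y_2)-\Phi(y_1)}
  \le\omega\dual{A_0d}{d}+L_A\norm\zeta\norm d .
\]
The left-hand side is at least $\dual{A_0d}{d}-2L_A\norm\zeta\norm d$. Hence,
$(1-\omega)\mu_A\norm d\le3L_A\norm\zeta$.

Let $\Phi$ be affine with linear part $\Phi_0$, and set
$a:=A(T(y_2))-A(T(y_1))$. We use \eqref{eq:basic}, and then \eqref{eq:R} at the
points $T(y_i)$. This gives
\[
  \dual ae\le\lambda\dual a{\Phi_0e}+\dual a{\Phi_0\zeta}
  \le\omega\dual ae+L_A\norm e\norm\zeta .
\]
Thus, $\norm e\le\gamma_A\norm\zeta/(1-\omega)$, and
$\norm d\le\norm\zeta+\norm e$ finishes the proof.
\end{proof}

The lemma allows a continuation from $\lambda=0$ to $\lambda=1$. We turn this
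classical method of continuity into a finite scheme. It stores $m$ points
$z=(z_1,\dots,z_m)\in Y^m$ with the mean $\av z:=\frac1m\sum_iz_i$. The update
$U_j$ replaces $z_j$ by $T(\av z)$ and keeps the other points. A \emph{sweep} is
a finite sequence of updates.

\begin{theorem}\label{thm:avg}
Let $\gamma\ge1$, $\omega\in[0,1)$ and $m:=\lceil18\gamma^2/(1-\omega)\rceil$.
There is a sweep, depending only on $\gamma$ and $\omega$, with the following
property. Suppose that $\gamma_A\le\gamma$, that \eqref{eq:R} holds with this
$\omega$, and that $A$ or $\Phi$ is affine. Start from $z=(y_0,\dots,y_0)$, and
let $y_k$ be the mean after $k$ repetitions of the sweep. Then
\[
  \norm{y_k-\bar y}\le\frac{3\gamma}{1-\omega}\,2^{-k}\,\norm{y_0-T(y_0)} .
\]
\end{theorem}

\begin{proof}
We set $\rho_j(z):=\max_{i\le j}\norm{z_i-T(\av z)}$ and $\rho_0:=0$. We claim
that, for $0\le j\le m$ and $\eta>0$, some sweep made of $U_1,\dots,U_j$ maps
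every $z$ to a point $\hat z$ with $\rho_j(\hat z)\le\eta\rho_j(z)$. This sweep
depends only on $\gamma$, $\omega$, $j$ and $\eta$.

For $j=0$, the empty sweep will do. Assume that the claim holds for $j-1$, and
define
\[
  E(z):=\max\bigl\{\norm{z_j-T(\av z)},\ m\rho_{j-1}(z)\bigr\}.
\]
The update $U_j$ moves the mean by at most $E(z)/m$. Since $\Lip(T)\le\gamma$, we
get $m\rho_{j-1}(U_jz)\le(1+\gamma)E(z)$. To $U_jz$, we apply the sweep for $j-1$
and the factor $1/(2+2\gamma)$. The result $z'$ satisfies
$m\rho_{j-1}(z')\le E(z)/2$.

Let $y:=\av z$, $y':=\av z'$ and $\lambda:=(j-1)/m$. We have $z_j'=T(y)$ and
$z_i'=z_i$ for $i>j$. Therefore,
\[
  y'-y-\lambda\bigl(T(y')-T(y)\bigr)
  =\frac1m\sum_{i<j}\Bigl(\bigl(z_i'-T(y')\bigr)-\bigl(z_i-T(y)\bigr)\Bigr)
  +\frac{T(y)-z_j}m .
\]
The right-hand side has norm at most $3E(z)/m$. Lemma~\ref{lem:apriori} implies
\[
  \norm{z_j'-T(y')}\le\gamma\norm{y-y'}
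  \le\frac{9\gamma^2}{(1-\omega)m}E(z)\le\frac12E(z).
\]
Hence, $E(z')\le E(z)/2$. Since $\rho_j\le E\le m\rho_j$, sufficiently many
repetitions of the passage from $z$ to $z'$ prove the claim for $j$.

We take the sweep for $j=m$ and $\eta=1/2$. After $k$ repetitions,
\[
  \norm{y_k-T(y_k)}\le\rho_m(z)\le2^{-k}\norm{y_0-T(y_0)}.
\]
It remains to apply Lemma~\ref{lem:apriori} with $\lambda=1$ to $y_k$ and
$\bar y$.
\end{proof}

The sweep is very long, and we do not propose it for computations. What matters
here is that it depends neither on $B$ nor on the dimension of $Y$.

\subsection{Two nonlinear operators}

We now come to the main result.

\begin{theorem}\label{thm:main}
For every $\ell\in(0,1)$, there are a separable Hilbert space $Y$, a closed
subspace $K$ and operators $A$, $\Phi$ with the following properties for $B=N_K$.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{asm:standing} holds with $L_\Phi\le\ell$ and
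$\log\gamma_A\le C_0/\ell$, where $C_0$ is an absolute constant. The operator $A$
is the Fr\'echet derivative of a convex function. Both $A$ and $\Phi$ are sums of
a continuous linear map and a map with bounded range.
\item Condition \eqref{eq:R} holds with $\omega=0$.
\item There are a closed infinite-dimensional subspace $V$ and $\delta>0$ such
that $T$ maps $\NN:=\{y\in Y\mid\dist(y,V)\le\delta\}$ into $V$, and
$\inf_{y\in\NN}\norm{y-T(y)}>0$.
\item The solution $\bar y$ is nonzero and orthogonal to $V$.
\end{enumerate}
\end{theorem}

We need two known results.
\begin{enumerate}[label=(\alph*)]
\item In every infinite-dimensional normed space, there is a Lipschitz map from
the closed unit ball to the unit sphere which fixes each point of the sphere
(Benyamini and Sternfeld \cite{BS}).
\item Let $S$ be a subset of a Hilbert space $X$, and let $h_0\colon S\to\R$,
$G\colon S\to X$ and $M\ge0$ satisfy
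\[
  \norm{G(p)-G(q)}\le M\norm{p-q},\qquad
  \abs{h_0(p)-h_0(q)-(G(q),p-q)}\le M\norm{p-q}^2
\]
for all $p,q\in S$. Then there is a Fr\'echet differentiable $h\colon X\to\R$
with Lipschitz gradient such that $h=h_0$ and $\nabla h=G$ on $S$
(Wells \cite{Wells}, see also \cite{ALM}).
\end{enumerate}
Let $H$ be a separable infinite-dimensional Hilbert space, whose inner product we
write as $x\cdot v$. We extend the map from (a) by the identity outside the unit
ball. This gives a Lipschitz map $\pi\colon H\to H$ with
\begin{equation}\label{eq:pi}
  \norm{\pi(x)}\ge1\quad\text{for all }x,\qquad
  \pi(x)=x\quad\text{if }\norm x\ge1 .
\end{equation}
The map $-2\pi$ has no fixed point, and we will realize it as a restriction of
$T$. First, we store $\pi$ in the normal derivative of a convex function.

\begin{lemma}\label{lem:g}
There are $\varepsilon>0$ and a Fr\'echet differentiable $g\colon H\times H\to\R$
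such that $\nabla g-\id$ is $\frac12$-Lipschitz, $\nabla g$ is the sum of a
continuous linear map and a map with bounded range, and
\begin{equation}\label{eq:g}
  \nabla g(x,0)=(x,\varepsilon\pi(x))\qquad\forall x\in H .
\end{equation}
\end{lemma}

\begin{proof}
Let $S:=(H\times\{0\})\cup\{p\in H\times H\mid\norm p\ge2\}$ and $h_0:=0$. We set
$G(x,0):=(0,\pi(x)-x)$, and $G:=0$ on the rest of $S$. Then $\norm G\le2$, and $G$
vanishes outside the open unit ball.

We check the conditions in (b). If $p,q\in H\times\{0\}$, they hold because $\pi$
is Lipschitz and $G(q)\perp p-q$. For any other pair, either $G(p)=G(q)=0$ or
$\norm{p-q}\ge1$, and they hold with $M=2$. Let $h$ be the resulting extension.
Its gradient is Lipschitz and vanishes outside a ball, so it is bounded. For
small $\varepsilon>0$, the function
\[
  g(x,v):=\tfrac12\norm x^2+\tfrac12\norm v^2
  +\varepsilon\bigl(x\cdot v+h(x,v)\bigr)
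\]
has all the required properties.
\end{proof}

The remaining difficulty is that $\Phi$ has to have a strong effect on $T$,
although it must be a contraction and satisfy \eqref{eq:R}. We use the Volterra
operator. It is monotone in $L^2$, and it is as small as we like in Bielecki's
exponentially weighted norms. Neither $T$ nor \eqref{eq:R} depends on the choice
of the norm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The data.} We take $\varepsilon$ and $g$ from Lemma~\ref{lem:g} and
write $\nabla g=(g_x,g_v)$. With $k:=4/\varepsilon^2$ and $\beta:=3k/(2\ell)$, we
equip $Y:=H\times L^2(0,1;H)$ with the Hilbert norm
\[
  \norm{(x,v)}^2:=\norm x^2+\norm v_\beta^2,\qquad
  \norm v_\beta^2:=\int_0^1\mathrm e^{-2\beta s}\norm{v(s)}^2\dd s .
\]
Let $A$ be the derivative of $f(x,v):=\int_0^1g(x,v(s))\dd s$, that is,
\[
  \dual{A(x,v)}{(\xi,\eta)}
  =\int_0^1g_x(x,v(s))\cdot\xi+g_v(x,v(s))\cdot\eta(s)\dd s .
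\]
With $(Ip)(s):=\int_0^sp(t)\dd t$, we define
\[
  \Phi(x,v):=\bigl(0,\,-k\,I[g_v(x,v(\cdot))]\bigr),\qquad
  \Lambda(\xi,\eta):=\xi+\varepsilon\int_0^1\eta(s)\dd s .
\]
The linear map $\Lambda\colon Y\to H$ is continuous. Finally, $K:=\ker\Lambda$ and
$V:=H\times\{0\}$.

\emph{Step 2: Assertions (i) and (ii).} The map $\nabla g$ is $\frac12$-strongly
monotone and $\frac32$-Lipschitz. Hence, $f$ is convex and Fr\'echet
differentiable, and $A$ has the same two constants in the unweighted norm. In the
weighted norm, we can take $\mu_A=\frac12$ and $L_A=\frac32\mathrm e^{2\beta}$.
Thus, $\log\gamma_A\le\log3+3k/\ell$. The decomposition of $\nabla g$ in
Lemma~\ref{lem:g} carries over to $A$ and $\Phi$.

For $y_i=(x_i,v_i)$, let $p(s):=g_v(x_2,v_2(s))-g_v(x_1,v_1(s))$. Then
$\norm p_\beta\le\frac32\norm{y_2-y_1}$. The function
$\mathrm e^{-\beta s}(Ip)(s)$ is the convolution of $\mathrm e^{-\beta s}p(s)$ with
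$\mathrm e^{-\beta s}$ on the positive half-line. By Young's inequality,
$\norm{Ip}_\beta\le\norm p_\beta/\beta$. Therefore,
$\Lip(\Phi)\le3k/(2\beta)=\ell$. Further,
\[
  \dual{A(y_2)-A(y_1)}{\Phi(y_2)-\Phi(y_1)}
  =-k\int_0^1p(s)\cdot(Ip)(s)\dd s=-\frac k2\norm{(Ip)(1)}^2\le0 ,
\]
which is \eqref{eq:R} with $\omega=0$.

\emph{Step 3: Assertion (iii).} From \eqref{eq:pi} and \eqref{eq:g}, we obtain
\begin{align}
  \dual{A(x,0)}{y}&=x\cdot\Lambda y
  &&\text{for }\norm x\ge1\text{ and }y\in Y,\label{eq:AV}\\
  \Lambda\Phi(x,0)&=-k\varepsilon^2\pi(x)\int_0^1s\dd s=-2\pi(x)
  &&\text{for all }x\in H.\label{eq:PhiV}
\end{align}
Let $\delta:=1/\norm\Lambda$ and $y\in\NN$, and set $x':=\Lambda\Phi(y)$. By
\eqref{eq:pi} and \eqref{eq:PhiV}, the values of $\Lambda\Phi$ on $V$ have norm at
least $2$. Since $\Lip(\Lambda\Phi)\le\norm\Lambda$, we get $\norm{x'}\ge1$. The
point $z:=(x',0)$ satisfies $\Lambda(z-\Phi(y))=0$, that is, $z-\Phi(y)\in K$. By
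\eqref{eq:AV}, the functional $A(z)$ vanishes on $K$. Hence, $z$ solves
\eqref{eq:T}, and
\[
  T(y)=(x',0)\in V .
\]
We apply this formula once more, at the point $(x',0)$. In view of
\eqref{eq:PhiV}, it gives $T(T(y))=(-2x',0)$. Consequently,
\[
  3\le\norm{T(T(y))-T(y)}\le\gamma_A\norm{T(y)-y} .
\]

\emph{Step 4: Assertion (iv).} By (ii), the solution $\bar y$ exists. By (iii),
it does not belong to $V$. Let $y_V$ be its orthogonal projection onto $V$. We
replace $A$ by $A(\cdot+y_V)$ and $\Phi$ by $\Phi(\cdot+y_V)-y_V$. This turns $T$
into $T(\cdot+y_V)-y_V$ and preserves (i)--(iii). The new solution $\bar y-y_V$
is nonzero and orthogonal to $V$.
\end{proof}

\begin{remark}\label{rem:main}
We add three comments on the scope of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that a scheme starts at $0$ and forms each new point as a linear
combination of earlier points and their images under $T$. The coefficients may be
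chosen in any way. Then all points lie in $V$, and their distance to $\bar y$ is
at least $\norm{\bar y}$. This covers the Mann, Ishikawa and Halpern iterations
(the latter anchored at $0$), inertial schemes, Anderson acceleration and the
scheme of Theorem~\ref{thm:avg}.
\item For convex combinations, the failure is stable. Let $A'$ and $\Phi'$
satisfy Assumption~\ref{asm:standing} and differ from $A$ and $\Phi$ by at most
$\eta$ at every point. By the monotonicity of $N_K$, the distance
$d:=\norm{T'(y)-T(y)}$ obeys $\mu_Ad^2\le(1+L_A)\eta d+\eta^2$. For small $\eta$,
the map $T'$ therefore sends the closed convex set $\NN$ into itself and has no
fixed point there. Thus, such schemes fail from every starting point in $\NN$.
\item The construction needs infinite dimensions, because of (a), and a large
condition number. For a given $\gamma_A$, we do not determine the smallest
$L_\Phi$ at which this obstruction occurs. It cannot occur under
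\eqref{eq:small}.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec:appl}

Throughout this section, we fix $\ell\in(0,1)$ and the data from
Theorem~\ref{thm:main}.

\subsection{Methods which use the solver as a black box}

A \emph{deterministic method with $n$ evaluations} chooses $y_1,\dots,y_n\in Y$
and returns $\hat y\in Y$. Each $y_i$ is an arbitrary function of
$T(y_1),\dots,T(y_{i-1})$, and $\hat y$ is an arbitrary function of all $n$
values. For a surjective linear isometry $P$ of $Y$, we consider the rotated data
\[
  A_P:=P^\star\circ A\circ P,\qquad \Phi_P:=P^{-1}\circ\Phi\circ P,\qquad
  K_P:=P^{-1}K .
\]
They have the same constants as the original data and satisfy \eqref{eq:R} with
$\omega=0$. Their iteration map is $T_P=P^{-1}\circ T\circ P$, and their solution
is $\bar y_P=P^{-1}\bar y$. The method may know everything except $P$. We use the
rotation argument of Nemirovski and Yudin \cite{NY}.

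\begin{corollary}\label{cor:oracle}
For every $n$ and every deterministic method with $n$ evaluations, there is $P$
such that the output for $T_P$ satisfies
\[
  \norm{\hat y-\bar y_P}\ge\norm{\bar y_P}=\norm{\bar y}>0 .
\]
\end{corollary}

\begin{proof}
Both $Y$ and $V$ are separable and infinite-dimensional, so there is a surjective
linear isometry $Q\colon Y\to V$. Since $T(V)\subset V$, we can run the method on
the map $Q^{-1}\circ T\circ Q$. Let $Z$ be the span of the queries, the answers
and the output. As $Z$ is finite-dimensional, $Q|_Z$ extends to a surjective
linear isometry $P$ of $Y$. If $a_i$ is the answer to the query $y_i$, then
$T(Py_i)=T(Qy_i)=Qa_i=Pa_i$, that is, $T_P(y_i)=a_i$. Hence, the method has the
same run on $T_P$. Since $Q\hat y\in V$ and $\bar y\perp V$, we have
$\norm{\hat y-\bar y_P}=\norm{Q\hat y-\bar y}\ge\norm{\bar y}$.
\end{proof}

In contrast, the projected gradient iteration for \eqref{eq:reform} with a small
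step size is a contraction whose constant does not depend on $P$. Thus, the
reformulation solves all these problems at a common linear rate.

\subsection{Directional derivatives}

In \cite[Section~4.2]{W22}, the data depend on a parameter $u$, and the iteration
for $u$ near $u^*$ starts at the solution $y^*$ for $u^*$. The directional
derivative of the solution is then obtained as the limit of the directional
derivatives of the iterates. A scaling shows that our obstruction occurs in this
setting, arbitrarily close to $u^*$.

For $u\in\R\setminus\{0\}$, we define
\[
  A(y,u):=\abs u\,A(y/\abs u),\qquad \Phi(y,u):=\abs u\,\Phi(y/\abs u).
\]
By Theorem~\ref{thm:main}(i), these maps converge to linear maps as $u\to0$,
uniformly in $y$. We take the limits as $A(\cdot,0)$ and $\Phi(\cdot,0)$, and we
keep $B=N_K$.

\begin{corollary}\label{cor:diff}
These data satisfy Assumption~\ref{asm:standing} and \eqref{eq:R} with
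$L_\Phi\le\ell$ and $\omega=0$, uniformly in $u$. The maps $A$ and $\Phi$ are
continuous and directionally differentiable at the solution $(y^*,u^*)=(0,0)$,
and the resolvent of $B$ is linear. The solution map is $S(u)=\abs u\,\bar y$, so
that $S'(0;1)=\bar y\ne0$. For every $u\ne0$, all points generated from $y^*$ by a
scheme as in Remark~\ref{rem:main}(i) are orthogonal to $S'(0;1)$. The same holds
for their difference quotients and for all limits of those.
\end{corollary}

\begin{proof}
The constants and \eqref{eq:R} are invariant under the scaling, and they pass to
the limit $u\to0$. The uniform convergence gives the continuity. Both maps are
positively homogeneous in $(y,u)$, hence directionally differentiable at the
origin. The resolvent of $N_K$ is the orthogonal projection onto $K$. Since $K$ is
a subspace, the iteration map for $u\ne0$ is $y\mapsto\abs u\,T(y/\abs u)$. Its
fixed point is $\abs u\,\bar y$, and it maps the closed subspace $V$ into itself.
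\end{proof}

In particular, Assumptions~4.1 and~4.3 of \cite{W22} hold, and $\tilde A$ is
uniformly strongly monotone. The argument of \cite[Section~4.1]{W22} therefore
produces the directional derivative of $S$. The argument of
\cite[Section~4.2]{W22} does not, and no damping or acceleration of the type in
Remark~\ref{rem:main}(i) can change this.

\end{document}
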